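\documentclass{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{float}
\usepackage{algorithmic}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\Err}{\mathfrak{E}}
\newcommand{\capa}{\mathop{\mathrm{cap}}}

\begin{document}

\title{The rates of convergence of the block conjugate gradient algorithm after removing columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removing converged or nearly dependent columns from the block conjugate gradient (BCG) algorithm is observed to delay the convergence of the other columns. We determine the resulting asymptotic rates, for any block size and any symmetric positive definite matrix, assuming exact arithmetic and that the removed vectors are discarded. The iterations after the last removal conserve an algebraic curve. Each remaining system is either solved in finitely many iterations or converges linearly, at a rate given by a Green function of this curve. If $d$ columns are removed and $p$ remain, the rank of the residual block eventually becomes at most $\min(p,d)$. Equality holds for almost all initial residuals when the columns are removed together, after at least one iteration and while the block Krylov subspace has full dimension. For one removed column, the rate is given by the Green function of an explicit union of intervals. The worst convergence factor for condition number $\kappa$ is exactly $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$. We also characterize the nodes for which the restarted Gauss-Radau error bound remains valid.
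\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric positive definite matrix of order $n$ and let $B$ be $n\times m$. The block conjugate gradient (BCG) algorithm of D.P.~O'Leary \cite{ol} solves the $m$ systems
\[
AX=B
\]
together. Since they need not converge at the same speed, it has been proposed to remove columns that have converged or have become nearly dependent \cite{ol,fop}. G.~Meurant and P.~Tich\'y \cite{mt} derived Gauss and Gauss-Radau bounds for the error of each system, which can tell when a column has converged. They also pointed out that removing vectors tends to slow the algorithm down; see \cite{tms} for experiments and \cite{dub} for variants that keep the block size. Our aim is to find out exactly how fast BCG converges after a removal.

The difficulty is that a removal destroys global orthogonality, and with it the minimization property on which the convergence theory of BCG rests. The closest earlier results concern the conjugate gradient (CG) algorithm with a wrong first direction. H.~Crowder and P.~Wolfe \cite{cw} gave an example with linear convergence, and M.J.D.~Powell \cite{pow} proved that this iteration either terminates or converges only linearly. A.~Greenbaum \cite{gre} showed that slightly perturbed CG behaves like exact CG for a matrix with eigenvalues in small intervals around those of $A$; see \cite{chen} for a recent construction and \cite{st,sin} for the block case. These results give upper bounds for the error or exclude superlinear convergence, but they do not identify the rate.

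We assume exact arithmetic and that the removed vectors play no further role. Algorithms that compensate for them with additional terms \cite{abfh}, or that drop only direction vectors \cite{jl}, are not covered. Let $R$ and $P$ be the residual and direction blocks just after the last removal, and let
\begin{equation}\label{eq-N}
N=(P-R)(R^TR)^{-1}R^T,\qquad
A(\zeta)=\bigl(I+(1-\zeta^{-1})N^T\bigr)A\bigl(I+(1-\zeta)N\bigr).
\end{equation}
Our main result is that the curve $\det(A(\zeta)-zI)=0$ determines the rates. Its degree in $\zeta$ is the limiting rank of the residual block, and the convergence factors are $e^{-\gamma_j}$, where the $\gamma_j$ are the values above $z=0$ of a Green function of the part $|\zeta|<1$ of the curve.

The result is simplest when only one column has been removed from a standard BCG run. Join the $i$th eigenvalue of $A$ to the $i$th eigenvalue of $(I+2N)^TA(I+2N)$, and let $E$ be the union of those intervals that have positive length. If $E$ is empty, the algorithm terminates. Otherwise, the $A$-norm of the error of every system that is not solved exactly stays between two positive multiples of $e^{-kg_E(0)}$, where $g_E$ is the Green function of the complement of $E$ with pole at infinity.

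The tools come from the theory of integrable systems. The refactorization in section~\ref{s-inv} is of the type introduced by J.~Moser and A.P.~Veselov \cite{mv}, and for one column the iteration is related to the discrete Neumann system of O.~Ragnisco \cite{rag}. Studying a recurrence through its eigenvectors on an algebraic curve goes back to work such as \cite{vmm}, and the estimates in section~\ref{s-one} follow ideas of H.~Widom \cite{wid}.

\smallskip

Section~\ref{s-bcg} describes the algorithm, and section~\ref{s-inv} shows that the curve is conserved. The limiting rank is found in section~\ref{s-rank} and the rates in section~\ref{s-rates}. Section~\ref{s-one} gives explicit formulas for one removed column. The worst possible rate is determined in section~\ref{s-worst}. In section~\ref{s-gr} we examine what becomes of the bounds of \cite{mt}.

\smallskip

The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_1$. Small square blocks are written with upper case Greek letters, and $\preceq$ is the Loewner order. The constants $C$ and $c$ may change from line to line and may depend on the data, but not on the iteration number $k$.

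\section{Block CG with removed columns}\label{s-bcg}

Algorithm~\ref{alg} is BCG with a prescribed first direction block. We speak of a \emph{standard run} when it is started with $P_0=R_0$ of full column rank.

\begin{algorithm}[ht]
\caption{BCG}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input} $A$, $B$, $X_0$, $P_0$
\STATE $R_0=B-AX_0$
\FOR{$k=0,1,\dots$}
\STATE $\Upsilon_k=(P_k^TAP_k)^{-1}R_k^TR_k$
\STATE $X_{k+1}=X_k+P_k\Upsilon_k$,\quad $R_{k+1}=R_k-AP_k\Upsilon_k$
\STATE $P_{k+1}=R_{k+1}+P_k(R_k^TR_k)^{-1}R_{k+1}^TR_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A pair $(R,P)$ is called \emph{admissible} if $R$ has full column rank and $P^TR=R^TR$. Let $(R_0,P_0)$ be admissible, and set
\[
\Sigma_k=R_k^TR_k,\quad \Phi_k=\Sigma_k^{1/2},\quad \Theta_k=\Sigma_k\Upsilon_k,\quad
Y_0=(P_0-R_0)\Sigma_0^{-1},\quad Y_{k+1}=P_k\Sigma_k^{-1}.
\]
Then $P_k=R_k+Y_k\Sigma_k$. As long as $R_k$ has full column rank, one iteration reads
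\begin{equation}\label{eq-step}
Y_{k+1}=Y_k+R_k\Sigma_k^{-1},\quad
\Theta_k=(Y_{k+1}^TAY_{k+1})^{-1},\quad
R_{k+1}=R_k-AY_{k+1}\Theta_k.
\end{equation}
By induction,
\begin{equation}\label{eq-loc}
Y_k^TR_k=0,\qquad Y_{k+1}^TR_k=I.
\end{equation}
In particular, $Y_{k+1}$ has full column rank and $\Theta_k$ is well defined. The error matrix $\Err_k=(X-X_k)^TA(X-X_k)=R_k^TA^{-1}R_k$ satisfies, as in \cite{mt},
\begin{equation}\label{eq-gauss}
\Err_k=\Theta_k+\Err_{k+1}.
\end{equation}
We write $N_k=Y_kR_k^T$, so that $N_k^2=0$ and $\|N_k\|=\|Y_k\Phi_k\|$.

The algorithm commutes with a \emph{change of basis}, that is, with right multiplication of $B$, $X_k$, $R_k$, $P_k$ by a nonsingular matrix. This leaves $N_k$ unchanged. The block size can be reduced in two ways.

\smallskip

\emph{Exact deflation.} If $R_k$ is rank deficient, an orthogonal change of basis gives $R_k=(\widehat R,0)$, $Y_k=(\widehat Y,Y')$, and $P_k=(\widehat R+\widehat Y\widehat R^T\widehat R,0)$. The last combinations of the systems are solved, and we continue with the first ones. The new pair is admissible and $N_k=\widehat Y\widehat R^T$ is unchanged. We always apply this step when it is needed. Statements about $R_k$ and $\Err_k$ refer to the original columns, recovered by undoing the change of basis.

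\smallskip

\emph{Removal.} We delete $d$ columns of $B$, $X_k$, $R_k$, and $P_k$, possibly after a change of basis, although $R_k$ has full column rank. The new pair is admissible, but $N_k$ changes in general.

\smallskip

A standard run, with or without removals, also satisfies
\begin{equation}\label{eq-conj}
Y_k^TAP_k=0.
\end{equation}
Indeed, this holds for $Y_0=0$, and the equivalent relation $(P_k-R_k)^TAP_k=0$ survives both reductions. If it holds at iteration $k$, then $R_k^TAY_{k+1}=\Sigma_k\Theta_k^{-1}$, so $R_k^TR_{k+1}=0$. Since $AY_{k+1}=(R_k-R_{k+1})\Theta_k^{-1}$, we get $Y_{k+1}^TAR_{k+1}=-\Theta_k^{-1}\Sigma_{k+1}$, which is \eqref{eq-conj} at iteration $k+1$.

Unless stated otherwise, we count the iterations from the last removal. Thus $(R_0,P_0)$ is an arbitrary admissible pair with $p$ columns, and only exact deflations follow.

\section{An invariant of the iteration}\label{s-inv}

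Let $A_k(\zeta)$ be the matrix in \eqref{eq-N} with $N=N_k$. We have
\[
A_k(1)=A,\qquad A_k(1/\zeta)=A_k(\zeta)^T,\qquad \det A_k(\zeta)=\det A,
\]
and $A_k(\zeta)$ is Hermitian positive definite for $|\zeta|=1$.

\smallskip

\begin{theorem}\label{t-inv}
The function $\chi(z,\zeta)=\det(A_k(\zeta)-zI)$ does not depend on $k$, and $\sup_k\|N_k\|<\infty$.
\end{theorem}

\smallskip

\begin{proof}
Exact deflation does not change $N_k$, so it suffices to consider one step \eqref{eq-step}. Let $S_k=I+(1-\zeta^{-1})R_kY_k^T$ and
\[
U_k=I+(\zeta-1)R_k\Sigma_k^{-1}R_k^T,\qquad
W_k=I+(\zeta-1)AY_{k+1}\Theta_kY_{k+1}^T.
\]
From $U_kR_k=\zeta R_k$, $Y_{k+1}^TW_k=\zeta Y_{k+1}^T$, and \eqref{eq-step}, we obtain
\begin{equation}\label{eq-refac}
U_kS_k=I+(\zeta-1)R_kY_{k+1}^T=S_{k+1}W_k.
\end{equation}
Let $|\zeta|=1$. Both $U_k$ and $A^{-1/2}W_kA^{1/2}$ are the identity plus $\zeta-1$ times an orthogonal projector, so they are unitary. Hence $W_kAW_k^*=A$. Since $A_k(\zeta)=S_kAS_k^*$, relation \eqref{eq-refac} gives
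\begin{equation}\label{eq-lax}
A_{k+1}(\zeta)=U_kA_k(\zeta)U_k^*.
\end{equation}
The two determinants agree on the unit circle, and therefore for all $\zeta\ne0$. Finally, $\lambda_1\|I+2N_k\|^2\le\|A_k(-1)\|=\|A_0(-1)\|$.
\end{proof}

\smallskip

The function $\chi$ is a polynomial in $z$, $\zeta$, and $1/\zeta$, and $\chi(z,\zeta)=\chi(z,1/\zeta)$. We denote by $\nu$ the highest power of $\zeta$ that it contains.

To follow the eigenvectors of $A_k(\zeta)$, consider the following equations for $f\in\mathbb C^n$ and $a,b\in\mathbb C^p$:
\begin{equation}\label{eq-sys}
(A-zI)f=(\zeta-1)(AY_ka-zR_kb),\qquad R_k^Tf=a,\qquad Y_k^Tf=\zeta b.
\end{equation}
For $\zeta\ne0$ they say that $A_k(\zeta)f=zf$, because $S_k^{-1}=I-(1-\zeta^{-1})R_kY_k^T$. They also make sense for $\zeta=0$.

Suppose that $G=(A-zI)^{-1}$ exists and that $\zeta\ne1$, and let $t=1/(\zeta-1)$. Then $f$ is determined by $(a,b)$, and \eqref{eq-sys} reduces to
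\begin{equation}\label{eq-L}
L_k(z)\binom ab=t\binom ab,\qquad
L_k(z)=\begin{pmatrix}R_k^TGAY_k&-zR_k^TGR_k\\ Y_k^TGAY_k&-zY_k^TGR_k-I\end{pmatrix}.
\end{equation}
Since $\det S_k=1$, we have $\chi=\det\bigl(A-zI-t^{-1}AY_kR_k^T+z(t+1)^{-1}R_kY_k^T\bigr)$. The determinant formula for a low-rank update yields
\begin{equation}\label{eq-det}
\chi(z,\zeta)=\det(A-zI)\,\frac{\det(tI-L_k(z))}{t^p(t+1)^p}.
\end{equation}
As $\zeta\to0$ we have $t+1\sim-\zeta$, and the lowest power of $\zeta$ in $\chi$ is $\zeta^{-\nu}$. Hence,
\begin{equation}\label{eq-mult}
p-\nu=\mbox{the algebraic multiplicity of the eigenvalue $-1$ of $L_k(z)$}
\end{equation}
for all but finitely many $z$.

\smallskip

\begin{lemma}\label{l-prop}
Let $R_k$ have full column rank and let $(f_k,a_k,b_k)$ solve \eqref{eq-sys}. Then
\begin{equation}\label{eq-rec}
f_{k+1}=U_kf_k,\qquad b_{k+1}=b_k+\Sigma_k^{-1}a_k,\qquad a_{k+1}=a_k-z\Theta_kb_{k+1}
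\end{equation}
solve \eqref{eq-sys} with index $k+1$ and the same $z$ and $\zeta$.
\end{lemma}

\smallskip

\begin{proof}
We have $f_{k+1}=f_k+(\zeta-1)R_k\Sigma_k^{-1}a_k$. By \eqref{eq-step},
\begin{eqnarray*}
(A-zI)f_{k+1}&=&(\zeta-1)(AY_{k+1}a_k-zR_kb_{k+1})\\
&=&(\zeta-1)(AY_{k+1}a_{k+1}-zR_{k+1}b_{k+1}).
\end{eqnarray*}
By \eqref{eq-loc}, $Y_{k+1}^Tf_{k+1}=\zeta b_k+\zeta\Sigma_k^{-1}a_k=\zeta b_{k+1}$. Multiplying the displayed equation by $\Theta_kY_{k+1}^T$ gives
\[
(R_k-R_{k+1})^Tf_{k+1}-z\zeta\Theta_kb_{k+1}=(\zeta-1)a_{k+1}.
\]
Since $R_k^Tf_{k+1}=\zeta a_k$, this is $R_{k+1}^Tf_{k+1}=a_{k+1}$.
\end{proof}

\smallskip

When $R_0,\dots,R_k$ have full column rank, we write the last two recurrences in \eqref{eq-rec} as
\[
v_k=\mathcal T_k(z)v_0,\qquad v_k=\binom{\Phi_k^{-1}a_k}{\Phi_kb_k}.
\]
The matrix $\mathcal T_k(z)$ has order $2p$ and is a polynomial in $z$ of degree at most $k$. Both recurrences and the scaling have determinant one, so $\det\mathcal T_k(z)=1$.

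\smallskip

\begin{lemma}\label{l-size}
Let $R_0,\dots,R_k$ have full column rank, and let a solution of \eqref{eq-sys} with index $0$ be propagated by \eqref{eq-rec}. Put $h_k=f_k-(\zeta-1)R_kb_k$.

{\rm(i)} If $|\zeta|=1$, then $\|f_k\|=\|f_0\|$ and $\|v_k\|\le C\|f_0\|$.

{\rm(ii)} For fixed $k$, uniformly for $|\zeta|\le1$ as $z\to\infty$,
\[
\|v_k\|=O(|z|^{-k})\,\|b_0\|,\qquad \|h_k\|=O(|z|^{-k-1})\,\|b_0\|.
\]
\end{lemma}

\begin{proof}
In case (i) the matrices $U_j$ are unitary, and \eqref{eq-sys} gives $\|v_k\|\le(1+\|N_k\|)\|f_k\|$. For (ii), we deduce from \eqref{eq-sys} and \eqref{eq-loc} that
\begin{equation}\label{eq-h}
zh_k=A\bigl(I+(1-\zeta)N_k\bigr)f_k,\qquad b_{k+1}=Y_{k+1}^Th_k.
\end{equation}
For large $z$ this implies $\|h_k\|\le\|f_k\|/2$, hence $\|f_k\|\le4\|R_kb_k\|$. Therefore $a_k=O(\|b_k\|)$, while $h_k$ and $b_{k+1}$ are $O(\|b_k\|/|z|)$. The claim follows by induction.
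\end{proof}

\section{Rank deficiency}\label{s-rank}

We first determine how much of the finite termination property is left.

\smallskip

\begin{theorem}\label{t-rank}
We have $\mathrm{rank}\,R_k\ge\nu$ for all $k$, with equality for $k\ge(p-\nu)n$. In particular, all systems are solved in finitely many iterations if and only if $\nu=0$.
\end{theorem}

\smallskip

\begin{proof}
By \eqref{eq-mult}, the current block size is at least $\nu$, and exact deflation does not change $\nu$. It remains to prove that, if $p>\nu$, one of $R_0,\dots,R_n$ is rank deficient.

If $p>\nu$, the equations \eqref{eq-sys} with $k=0$ and $\zeta=0$ have a nonzero solution for generic $z$. After eliminating $a$, they consist of $n$ equations with coefficients of degree at most one in $z$, and $p$ equations with constant coefficients. Cramer's rule provides a nonzero polynomial solution of degree at most $n$, and $v_0\not\equiv0$ because $(a_0,b_0)$ determines $f_0$.

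Suppose that $R_0,\dots,R_n$ have full column rank. Then $h_n$ is a polynomial in $z$ which is $O(1/z)$ by Lemma~\ref{l-size}, so $h_n=0$. By \eqref{eq-h}, $f_n=0$. Hence $a_n=0$ and $R_nb_n=0$, that is, $v_n=0$. This contradicts $\det\mathcal T_n=1$.
\end{proof}

\smallskip

The next theorem shows that each removed column can prevent one combination of the systems from terminating, and that it typically does.

\smallskip

\begin{theorem}\label{t-count}
{\rm(i)} If $d$ columns in total are removed from a standard run, at arbitrary iterations, and $p$ columns remain, then $\nu\le\min(p,d)$.

{\rm(ii)} Let $k,p,d\ge1$ and $m=p+d$. Suppose that $(V,AV,\dots,A^kV)$ has full column rank for some $n\times m$ matrix $V$. Then, for almost every initial residual, removing the last $d$ columns at iteration $k$ of a standard run gives $\nu=\min(p,d)$.
\end{theorem}

\smallskip

\begin{proof}
In this proof the iterations are counted from the start of the standard run.

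(i) Let $s$ be the dimension, over the field of rational functions of $z$, of the space of solutions of \eqref{eq-sys} with $\zeta=0$. It is not affected by a change of basis. We follow the difference between the block size and $s$.

Initially $Y_0=0$ and $b$ is arbitrary, so the difference is zero. An iteration does not decrease $s$, by Lemma~\ref{l-prop}. In an exact deflation of $j$ columns, deleting the last $j$ entries of $a$ and $b$ maps solutions to solutions, with a kernel of dimension at most $j$. So the difference does not increase.

For a removal of $j$ columns, choose a basis in which $\Sigma_k=I$ and the retained columns come first. The new $R_k$ and $Y_k$ are then the first columns of the old ones. Every solution for which the last $j$ entries of $a$ and of $b$ vanish gives a solution of the new equations. Thus $s$ decreases by at most $2j$, and the difference increases by at most $j$. At the end, \eqref{eq-mult} gives $\nu\le p-s\le d$.

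(ii) For almost every $R_0$, the blocks $R_0,\dots,R_k$ have full column rank. Use the basis just described, and partition
\[
\Delta=\Theta_{k-1}^{-1}=Y_k^TAY_k,\qquad \Delta'=\Theta_k^{-1}=P_k^TAP_k
\]
according to the retained and removed columns. Let $R,Y,P$ be the retained parts of $R_k,Y_k,P_k$, and let $M_\zeta=A(I+(1-\zeta)YR^T)$.

In the run without removal, $AY_k=(R_{k-1}-R_k)\Delta$ and $AP_k=(R_k-R_{k+1})\Delta'$, and the residual blocks are mutually orthogonal. Hence $Y_k^TA^2P_k=-\Delta\Delta'$. With \eqref{eq-conj}, we obtain $Y^TM_\zeta R=-\zeta\Delta_{11}$ and
\[
Y^TM_0^2R=Y^TA^2P+\Delta_{11}\Delta'_{11}=-\Psi,\qquad \Psi=\Delta_{12}\Delta'_{21}.
\]
As in \eqref{eq-det},
\[
\zeta^p\chi(z,\zeta)=\det(M_\zeta-zI)\,\det\bigl(\zeta I+z(\zeta-1)Y^T(M_\zeta-zI)^{-1}R\bigr).
\]
Set $\zeta=w/z^2$ and let $z\to\infty$ with $w$ bounded. The matrix in the last determinant is $z^{-2}(wI-\Psi+O(1/z))$. By Hurwitz's theorem, the nonzero eigenvalues of $\Psi$ give as many roots of $\chi(z,\cdot)$ in $0<|\zeta|<1$, counted with multiplicity. There are at most $\nu$ such roots.

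The characteristic polynomial of $Y^TM_0^2R$ does not depend on the basis, and its coefficients are rational functions of $R_0$. It is therefore enough to find one $R_0$ for which $\Psi$ has $\min(p,d)$ nonzero eigenvalues.

By the hypothesis, $A$ has $m(k+1)$ orthonormal eigenvectors among which no eigenvalue occurs more than $m$ times. Sorting them and dealing them out cyclically gives $m$ groups, each with $k+1$ distinct eigenvalues. Take the $i$th column of $R_0$ in the span of the $i$th group. Then BCG splits into $m$ CG runs, and $\Delta$, $\Delta'$ are diagonal. In terms of the $i$th run, their entries are
\[
\delta_i=\|r_k\|^2/\Theta_{k-1},\qquad \delta_i'=\|r_k\|^2/(r_k^TA^{-1}r_k).
\]
Let the component of this column along one eigenvector, with eigenvalue $\lambda$, tend to zero. Then $r_k\to0$, its direction tends to that eigenvector, and $\Theta_{k-1}$ has a positive limit. So $\delta_i\to0$ and $\delta'_i\to\lambda$. Both are thus nonconstant rational functions of the column, and we can arrange that $\delta_i\ne\delta_j$ and $\delta_i'\ne\delta_j'$ for $i\ne j$.

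Scale the columns so that $\Sigma_k=I$, and rotate columns $i$ and $p+i$ by $\pi/4$ for $i\le\min(p,d)$. Then $\Psi$ is diagonal, with the nonzero entries $(\delta_i-\delta_{p+i})(\delta'_i-\delta'_{p+i})/4$.
\end{proof}

\section{The rates of convergence}\label{s-rates}

Assume that $\nu\ge1$. Each distinct irreducible factor of $\zeta^\nu\chi(z,\zeta)$ that contains $\zeta$ defines a compact Riemann surface. Let $\mathcal C$ be the disjoint union of these surfaces. Every factor contains $z$, because the leading coefficient of $\chi$ in $z$ is constant. So $z$ and $\zeta$ are meromorphic functions which are nonconstant on each component of $\mathcal C$. Let
\[
\mathcal R=\{q\in\mathcal C:\ |\zeta(q)|<1\},\qquad E=z(\partial\mathcal R).
\]
The boundary $\partial\mathcal R$ is the set where $|\zeta|=1$, and it consists of finitely many analytic arcs. On it, $z$ is an eigenvalue of a Hermitian positive definite matrix. Hence $E$ is a finite union of compact intervals in $(0,\infty)$.

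Let $g$ be the function on the closure of $\mathcal R$ such that
\begin{itemize}
\item $g$ is harmonic in $\mathcal R$ except at the poles of $z$,
\item $g-\log|z|$ is bounded near these poles,
\item $g$ tends to zero on $\partial\mathcal R$.
\end{itemize}
It is the sum of the Green functions with poles at the poles of $z$, weighted by their orders. Every component of $\mathcal R$ contains a pole of $z$, since otherwise $\mathrm{Im}\,z$ would vanish on it. Thus $g>0$ in $\mathcal R$. We extend $g$ to $\mathcal C$ by $g(z,1/\zeta)=-g(z,\zeta)$.

Since $\chi(0,\zeta)=\det A$, exactly $\nu$ roots $\zeta_j(z)$ of $\chi(z,\cdot)$, counted with multiplicity, tend to zero as $z\to0$. The other $\nu$ roots are their inverses. We define
\[
\gamma_j=\lim_{z\to0}g(z,\zeta_j(z)),\qquad\mbox{ordered so that}\quad 0<\gamma_1\le\dots\le\gamma_\nu<\infty.
\]

\begin{theorem}\label{t-main}
Let $(R_0,P_0)$ be admissible and $\nu\ge1$. There are constants $C$ and $c$ such that, for $k\ge1$ and $j=1,\dots,\nu$, the $j$th largest eigenvalue $\varepsilon_j(k)$ of $\Err_k^{1/2}$ satisfies
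\begin{equation}\label{eq-main}
C^{-1}k^{-c}\,e^{-k\gamma_j}\le\varepsilon_j(k)\le Ck^c\,e^{-k\gamma_j}.
\end{equation}
For each $y\in\mathbb R^p$, the norm $\|(X-X_k)y\|_A$ either vanishes from some iteration on, or satisfies the same bounds for some $j$, with $C$ depending on $y$.
\end{theorem}

\smallskip

\begin{proof}
By Theorems~\ref{t-inv} and \ref{t-rank}, we may start after the last exact deflation. Then $p=\nu$ and every $R_k$ has full column rank.

\emph{Step 1: a basis of solutions.} Consider a component of $\mathcal C$ that comes from a factor of multiplicity $s$. Outside a finite subset of it, $z$ is an eigenvalue of $A_0(\zeta)$ of algebraic multiplicity $s$, and the kernel of $A_0(\zeta)-zI$ has constant dimension. This dimension is $s$, because $A_0(\zeta)$ is Hermitian at infinitely many points of the component. So there are $s$ meromorphic solutions $(f_0,a_0,b_0)$ of \eqref{eq-sys} which are linearly independent outside a finite set.

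For all but finitely many $z$, the points of $\mathcal C$ above $z$ provide in this way $2p$ vectors $v_0$. They form a basis of $\mathbb C^{2p}$. Indeed, those at one point are independent since $(a_0,b_0)$ determines $f_0$, and different points correspond to different eigenvalues in \eqref{eq-L}.

On the half $|\zeta|\le1$ of $\mathcal C$, we multiply the solutions by a nonzero polynomial in $\zeta$ that removes their poles there. On the half $|\zeta|\ge1$, we do the same with a polynomial in $1/\zeta$.

\emph{Step 2: the maximum principle.} For each of these solutions, the function
\[
\log\|\mathcal T_k(z)v_0\|+kg
\]
is subharmonic in the interior of its half, away from the poles of $z$. It is bounded above near these poles. For $|\zeta|<1$ this follows from Lemma~\ref{l-size}(ii), and for $|\zeta|>1$ from $\deg\mathcal T_k\le k$. On $|\zeta|=1$ it is bounded above independently of $k$, by Lemma~\ref{l-size}(i). Therefore,
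\begin{equation}\label{eq-BA}
\|\mathcal T_k(z(q))\,v_0(q)\|\le Ce^{-kg(q)}
\end{equation}
at all points $q$ of that half where $z$ is finite.

\emph{Step 3: the limit $z\to0$.} Put $z=w^l$, where $l$ is a common multiple of the ramification indices above $z=0$. The basis of Step~1 becomes a set of functions $u_1(w),\dots,u_{2p}(w)$ which are holomorphic near $w=0$ and independent for $w\ne0$. By \eqref{eq-BA},
\[
\|\mathcal T_k(w^l)u_j(w)\|\le Ce^{-kg_j+Ck|w|},
\]
where $g_1\ge\dots\ge g_{2p}$ are the numbers $\pm\gamma_1,\dots,\pm\gamma_p$.

The vectors $u_j(0)$ may be dependent. If $u_j(0)$ is a combination of $u_1(0),\dots,u_{j-1}(0)$, we subtract the same combination of the functions from $u_j(w)$ and divide by $w$. This lowers the order of the zero of $\det(u_1,\dots,u_{2p})$ at $w=0$. After finitely many such operations we have holomorphic functions $\widehat u_j(w)$ whose values at zero form a basis. Each $\widehat u_j$ is a combination of $u_1,\dots,u_j$ with coefficients that are polynomials in $1/w$. The maximum principle on a disc of radius proportional to $1/k$ now gives
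\[
\|\mathcal T_k(0)\widehat u_j(0)\|\le Ck^ce^{-kg_j}.
\]

\emph{Step 4: lower bounds.} The matrix with columns $e^{kg_j}\mathcal T_k(0)\widehat u_j(0)$ has norm at most $Ck^c$. Its determinant is nonzero and independent of $k$, since $\det\mathcal T_k=1$ and $\sum g_j=0$. So its inverse is also bounded by $C$ times a power of $k$. Consequently, for $v=\sum x_j\widehat u_j(0)\ne0$,
\begin{equation}\label{eq-two}
C^{-1}k^{-c}\le\frac{\|\mathcal T_k(0)v\|}{\max_j|x_j|e^{-kg_j}}\le Ck^c.
\end{equation}

For $z=0$, the recurrences for $a_k$ and $b_k$ have the solution $a_k=0$, $b_k=y$, for any $y\in\mathbb C^p$. With $v=(0,\Phi_0y)$ this gives $\|\mathcal T_k(0)v\|=\|R_ky\|$. By \eqref{eq-gauss} these norms are bounded, so $x_j=0$ whenever $g_j<0$. The map $y\mapsto(x_1,\dots,x_p)$ is therefore an isomorphism of $\mathbb C^p$. The norms $\|R_ky\|$ and $\|(X-X_k)y\|_A$ are equivalent, with constants independent of $k$. Thus \eqref{eq-two} proves the last assertion, and \eqref{eq-main} follows from the Courant-Fischer theorem.
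\end{proof}

\smallskip

The vectors $y$ for which the convergence is faster than the factor $e^{-\gamma_1}$ form a proper subspace. Almost every change of basis of the retained columns moves all coordinate vectors out of this subspace. By Fubini's theorem, in the situation of Theorem~\ref{t-count}(ii) and for almost every initial residual, \emph{every} remaining system converges linearly with the factor $e^{-\gamma_1}$.

\section{Removing one column}\label{s-one}

If one column is removed from a standard run, then $\nu\le1$, whatever the block size. We now make the case $\nu\le1$ explicit. Let $\lambda_1^\sharp\le\dots\le\lambda_n^\sharp$ be the eigenvalues of
\[
A_0(-1)=(I+2N_0)^TA(I+2N_0).
\]

\begin{theorem}\label{t-int}
Let $\nu\le1$. Then $\nu=0$ if and only if $\lambda_i^\sharp=\lambda_i$ for all $i$. Otherwise, $E$ is the union of the intervals with endpoints $\lambda_i\ne\lambda_i^\sharp$, and $\gamma_1=g_E(0)$, where $g_E$ is the Green function of $\overline{\mathbb C}\setminus E$ with pole at infinity.
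\end{theorem}

\smallskip

\begin{proof}
By the symmetry of $\chi$ and $A_0(1)=A$, there is a rational function $F$ such that
\begin{equation}\label{eq-F}
\chi(z,\zeta)=\det(A-zI)\,\bigl(1+(\zeta+\zeta^{-1}-2)F(z)\bigr).
\end{equation}
Taking $\zeta=-1$ proves the first claim. If $F\not\equiv0$, the curve is $\zeta+\zeta^{-1}=2-1/F(z)$. Hence $E=F^{-1}([1/4,\infty])$, and $z$ maps $\mathcal R$ conformally onto $\overline{\mathbb C}\setminus E$. This gives $\gamma_1=g_E(0)$.

A number $x$ outside the spectrum of $A$ is an eigenvalue of $A_0(e^{\mathrm i\theta})$ for at most one $\theta\in[0,\pi]$, and such a $\theta$ exists exactly when $x\in E$. The $i$th eigenvalue of $A_0(e^{\mathrm i\theta})$ is continuous in $\theta$, so it must move monotonically from $\lambda_i$ to $\lambda_i^\sharp$. Thus $E$ and the stated union agree outside a finite set. Both are closed and have no isolated points, so they are equal.
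\end{proof}

\smallskip

When a single column remains, we can give explicit constants that are valid from the first iteration. Let $K=\{1/x:x\in E\}$. It consists of $\ell\le n$ disjoint intervals. Let $\delta$ be the length of the shortest one, and put
\[
C_E=\frac{4\ell\,\mathrm{diam}\,K}{\delta}\,\exp\Bigl(\sum_\lambda g_K(1/\lambda)\Bigr),
\]
where $\lambda$ runs over the distinct eigenvalues of $A$. The exponential equals one when all of them lie in $E$, for instance when $\lambda_i^\sharp\ne\lambda_i$ for all $i$.

\smallskip

\begin{theorem}\label{t-expl}
If $p=\nu=1$, then for all $k\ge0$,
\[
C_E^{-1}\,e^{-kg_E(0)}\le\frac{\|x-x_k\|_A}{\|x-x_0\|_A}\le C_E\,e^{-kg_E(0)}.
\]
\end{theorem}

\begin{proof}
Write the first row of $L_k(z)$ as $(\alpha_k,-\beta_k)$. By \eqref{eq-det} and \eqref{eq-F}, $\det(tI-L_k)=t^2+t+F$. The two roots $t_\pm$ are holomorphic in $\overline{\mathbb C}\setminus E$. Let $t_-$ be the one with $|\zeta|<1$. At $z=0$ and $z=\infty$ we have $t_-=-1$ and $t_+=0$. We propagate the solutions $(a_0^\pm,b_0^\pm)=(\beta_0,\alpha_0-t_\pm)$ of \eqref{eq-L} by \eqref{eq-rec}, and record three facts.

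First, $a_k^\pm=O(z^{\pm k})$ at infinity, as in Step~2 above.

Second, $\beta_0=z\Err_0+O(z^2)$ and $\alpha_0=O(z)$ at zero. With \eqref{eq-rec} and \eqref{eq-gauss} this gives
\[
a_k^-=z\Err_k+O(z^2),\qquad a_k^+=z\Err_0+O(z^2).
\]

Third, for real $z$ the quantity $\mathrm{Im}(\bar a_kb_k)$ is conserved by \eqref{eq-rec}. The relation $(\alpha_k-t)a_k=\beta_kb_k$ gives $-|a_k|^2\,\mathrm{Im}\,t=\beta_k\,\mathrm{Im}(\bar a_kb_k)$. On $E$ we have $\mathrm{Im}\,t\ne0$ except at finitely many points. Hence the boundary values from either side satisfy $|a_k^\pm|^2=|\beta_k\beta_0|$ almost everywhere on $E$.

We now use the variable $\xi=1/z$ and standard facts of potential theory \cite{ran}. Let $\omega$ be the equilibrium measure of $K$, let $n'$ be the number of distinct eigenvalues, and let $\varphi=a_k^\pm\prod_\lambda(\xi-1/\lambda)$. The entries of $L_0$ have at most simple poles at the eigenvalues. So $\varphi$ is bounded near $K$ and holomorphic elsewhere, except possibly at $0$ and $\infty$. Denoting by $g_K(\cdot,0)$ the Green function with pole at zero, the function
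\[
\log|\varphi|\mp k\,g_K(\cdot,0)-(n'-1)\,g_K
\]
is subharmonic and bounded above in $\overline{\mathbb C}\setminus K$. Its value at infinity is at most $\int\log|\varphi|\,d\omega$. We have $g_K(\infty,0)=g_E(0)$ and $\int\log|\xi-1/\lambda|\,d\omega=\log\capa K+g_K(1/\lambda)$. Hence both $\log\Err_k+kg_E(0)$ and $\log\Err_0-kg_E(0)$ are at most
\begin{equation}\label{eq-pot}
\frac12\int\log|\beta_k\beta_0|\,d\omega+\log\capa K+\sum_\lambda g_K(1/\lambda).
\end{equation}

It remains to bound the integral. The function $\beta_k/\Err_k$ is a convex combination of the functions $1/(\xi-1/\lambda)$. By Boole's identity \cite{boo}, the set of real $\xi$ where its modulus exceeds $s>0$ has Lebesgue measure $2/s$. On each interval of $K$, the measure $\omega$ is dominated by the arcsine measure of that interval, which gives mass at most $\sqrt{l/\delta}$ to a set of measure $l$. By the Cauchy-Schwarz inequality,
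\[
\omega\bigl(|\beta_k|/\Err_k>s\bigr)\le\sqrt{2\ell/(s\delta)},\qquad\mbox{so}\qquad
\int\log\frac{|\beta_k|}{\Err_k}\,d\omega\le2+\log\frac{2\ell}\delta.
\]
Since $\capa K\le\frac14\mathrm{diam}\,K$ and $e^2/2<4$, the expression \eqref{eq-pot} is at most $\frac12\log(\Err_k\Err_0)+\log C_E$. This proves both inequalities.
\end{proof}

\smallskip

Applying this theorem after the last exact deflation shows that Theorem~\ref{t-main} holds with $c=0$ whenever $\nu=1$.

Theorem~\ref{t-int} also gives the effect of a very small perturbation. Fix $A$ with simple eigenvalues, and suppose that the lengths $\tau_i=|\lambda_i^\sharp-\lambda_i|$ are positive and tend to zero. Then
\begin{equation}\label{eq-small}
\gamma_1=\bar\gamma+O(1),\qquad \bar\gamma=\Bigl(\sum_{i=1}^n\frac1{\log(1/\tau_i)}\Bigr)^{-1}.
\end{equation}
Indeed, the Green function of the $i$th interval equals $\log(1/\tau_i)+O(1)$ at zero and on the other intervals. The convex combination of these functions with weights $\bar\gamma/\log(1/\tau_i)$ equals $(n-1)\bar\gamma+O(1)$ on $E$ and $n\bar\gamma+O(1)$ at zero. It differs from $g_E$ by a bounded harmonic function, and \eqref{eq-small} follows from the maximum principle. If all $\tau_i$ are of order $\tau$, the algorithm thus needs, in the long run, about $n$ iterations for each reduction of the error by the factor $\tau$.

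\section{The worst case}\label{s-worst}

For $\kappa>1$, let
\[
\sigma=\frac{(\kappa+1)^2}{4\kappa},\qquad
\rho=\sqrt{\frac{\sigma-1}{\sigma+1}}=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}=1-\frac4\kappa+O(\kappa^{-2}).
\]
We use the matrix Kantorovich inequality \cite{mo}, which states that $V^TAV\preceq\sigma\,(V^TA^{-1}V)^{-1}$ when $V^TV=I$. The example below has rotating residuals, like the one in \cite{cw}.

\smallskip

\begin{theorem}\label{t-worst}
{\rm(i)} In a standard run with removals, any two consecutive iterations with the same block size satisfy $\Err_{k+1}\preceq\rho^4\Err_{k-1}$. In particular, $e^{-\gamma_1}\le\rho$ when $\nu\ge1$.

{\rm(ii)} For $A=\mathrm{diag}(1,1,\kappa,\kappa)$ there is a standard run with two columns that terminates in two iterations and has the following property. If the second column is removed after the first iteration, every further iteration multiplies the $A$-norm of the error of the first system by exactly $\rho$.
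\end{theorem}

\smallskip

\begin{proof}
(i) Since $R_k\Sigma_k^{-1}=Y_{k+1}-Y_k$, relation \eqref{eq-conj} and the Kantorovich inequality give
\[
\Theta_k^{-1}+\Theta_{k-1}^{-1}=\Sigma_k^{-1}R_k^TAR_k\Sigma_k^{-1}\preceq\sigma\Err_k^{-1}.
\]
Choose a basis in which $\Err_k=I$, and put $\Omega=\Theta_k^{-1}$. Its eigenvalues lie in $[1,\sigma)$. By \eqref{eq-gauss}, $\Err_{k+1}=I-\Omega^{-1}$ and $\Err_{k-1}\succeq I+(\sigma I-\Omega)^{-1}$. For $s\in[1,\sigma)$,
\[
\frac{1-1/s}{1+1/(\sigma-s)}=1-\frac{\sigma}{s(\sigma+1-s)}\le1-\frac{4\sigma}{(\sigma+1)^2}=\rho^4.
\]

(ii) Identify $\mathbb R^4$ with $\mathbb C^2$, so that $A=\mathrm{diag}(1,\kappa)$. Let $\cos\phi=\sqrt{\sigma/(\sigma+1)}$ and $\upsilon=2(1+\rho^2)/(1+\kappa)$. For all integers $k$, define
\[
r_k=\rho^ke^{\mathrm ik\phi}\bigl(1,(-1)^k\bigr),\qquad p_k=\upsilon^{-1}A^{-1}(r_k-r_{k+1}).
\]
Since $(\kappa-1)/(\kappa+1)=\sqrt{(\sigma-1)/\sigma}$, we have
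\[
(1+\rho^2)\frac{\kappa-1}{\kappa+1}=2\rho\cos\phi,\qquad \frac{\kappa-1}{\kappa+1}\cos\phi=\rho.
\]
The first identity says that $\eta=\pm\rho e^{\mathrm i\phi}$ solves $\eta^2-(1+\rho^2-\upsilon\lambda)\eta+\rho^2=0$ for $\lambda=1$ and $\lambda=\kappa$, respectively. Hence $p_{k+1}=r_{k+1}+\rho^2p_k$. The second identity gives $p_k^Tr_{k+1}=0$ in the real inner product. Moreover, $r_k^Tr_{k+1}=0$ and $\|r_k\|^2=2\rho^{2k}$. It follows that $p_k^Tr_k=\|r_k\|^2=\upsilon\,p_k^TAp_k$. So Algorithm~\ref{alg} started from $(r_1,p_1)$ generates these vectors, and $r_k^TA^{-1}r_k=(1+1/\kappa)\rho^{2k}$.

It remains to reach $(r_1,p_1)$ by a standard run. Let the range of $R_0$ be the orthogonal complement of $\mathrm{span}\{r_1,r_2\}$. Since $\sin\phi\ne0$, this span contains no eigenvector of $A$. The range of $(R_0,AR_0)$ is invariant under $A$, so it must be $\mathbb R^4$. Therefore $R_2=0$, and the range of $R_1$ is $\mathrm{span}\{r_1,r_2\}$. After a change of basis, the first column of $R_1$ is $r_1$.

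The first column of $P_1$ is the only vector in $r_1+\mathrm{range}(R_0)$ that is $A$-orthogonal to $R_0$. This vector is $p_1$, because $p_1-r_1$ is orthogonal to $r_1$ and $r_2$, and $Ap_1$ lies in their span.
\end{proof}

\smallskip

For large $\kappa$, a single removal can thus replace two iterations by about $(\kappa/4)\log(1/\varepsilon)$ iterations for a relative accuracy $\varepsilon$. In this example, the second column of $R_0$ can be multiplied by any nonzero number, or increased by any multiple of the first column, without affecting the first system. So the removed residual can be arbitrarily small, or arbitrarily close to being parallel to the retained one. A tolerance on either quantity does not prevent the delay.

\section{The Gauss and Gauss-Radau bounds}\label{s-gr}

By \eqref{eq-gauss}, the Gauss lower bound $\Theta_k\preceq\Err_k$ of \cite{mt} is not affected by removals. The Gauss-Radau recurrence of \cite[section~7]{mt} can be written as
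\begin{equation}\label{eq-gr}
\bigl(\Theta_k^{(\mu)}\bigr)^{-1}=\mu\Sigma_k^{-1}+\bigl(\Theta_{k-1}^{(\mu)}-\Theta_{k-1}\bigr)^{-1},\qquad \Theta_0^{(\mu)}=\Sigma_0/\mu.
\end{equation}
Without removals, it gives an upper bound for $0<\mu<\lambda_1$. After a removal, this condition is no longer sufficient. We assume that $p=\nu$, which can be arranged by starting after the last exact deflation.

\smallskip

\begin{theorem}\label{t-gr}
Let $p=\nu\ge1$ and $0<\mu\le\lambda_1$. If $\mu\le\min E$, the matrices \eqref{eq-gr} satisfy $\Theta_k^{(\mu)}\succeq\Err_k$ for all $k$. If $\mu>\min E$, this inequality fails for some $k$, whatever symmetric initial value $\Theta_0^{(\mu)}$ is used.
\end{theorem}

\smallskip

\begin{proof}
If $\Theta_{k-1}^{(\mu)}\succeq\Err_{k-1}$, then $\Theta_{k-1}^{(\mu)}-\Theta_{k-1}$ is positive definite. So $\Theta_k^{(\mu)}$ is well defined, and
\begin{equation}\label{eq-min}
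s_k^*\Theta_k^{(\mu)}s_k=\min_{s_{k-1}}\Bigl\{s_{k-1}^*\bigl(\Theta_{k-1}^{(\mu)}-\Theta_{k-1}\bigr)s_{k-1}+\mu^{-1}\|R_k(s_k-s_{k-1})\|^2\Bigr\}.
\end{equation}

Let $\mu\le\min E$. For $|\zeta|=1$, every eigenvalue of $A_0(\zeta)$ lies in $E$ or is an eigenvalue of $A$, so $A_0(\zeta)\succeq\mu I$. Put $Z_j=(U_{j-1}\cdots U_0)^*R_j$. For $j\le l$, relations \eqref{eq-refac}, \eqref{eq-lax}, and $S_jR_j=R_j$ give
\[
Z_l^*Z_j=R_l^TU_{l-1}\cdots U_jR_j,\qquad
Z_l^*A_0(\zeta)^{-1}Z_j=R_l^TA^{-1}W_{l-1}\cdots W_jR_j.
\]
These are polynomials in $\zeta$, so their means over the unit circle are their values at $\zeta=0$. There $U_jR_j=0$ and $W_jR_j=R_{j+1}$. The first mean is thus $\Sigma_j$ for $j=l$ and zero otherwise, and the second one is $\Err_l$.

Apply $A_0(\zeta)^{-1}\preceq\mu^{-1}I$ to the vector $\sum_{j=0}^kZ_j(s_j-s_{j-1})$, with $s_{-1}=0$, and take means. With \eqref{eq-gauss}, we get
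\[
\mu^{-1}\sum_{j=0}^k\|R_j(s_j-s_{j-1})\|^2-\sum_{j=0}^{k-1}s_j^*\Theta_js_j\ge s_k^*\Err_ks_k.
\]
By induction and \eqref{eq-min}, the minimum of the left-hand side over $s_0,\dots,s_{k-1}$ is $s_k^*\Theta_k^{(\mu)}s_k$. This proves the first claim.

Now let $x=\min E<\mu$, and suppose that $\Theta_k^{(\mu)}\succeq\Err_k$ for all $k$. Summing the inequalities given by \eqref{eq-min}, for any sequence with $s_0=s_{J+1}=0$, yields
\begin{equation}\label{eq-hardy}
\sum_{j=1}^{J+1}\|R_j(s_j-s_{j-1})\|^2\ge\mu\sum_{j=1}^Js_j^*\Theta_js_j.
\end{equation}
Take a solution of \eqref{eq-sys} with $z=x$, $|\zeta|=1$, and $f_0\ne0$, and choose $s_j=b_{j+1}$ for $1\le j\le J$. The vectors $v_j$ are bounded by Lemma~\ref{l-size}. Summation by parts in \eqref{eq-rec} gives
\[
\sum_{j=2}^J\|\Phi_j^{-1}a_j\|^2=\sum_{j=2}^J(b_{j+1}-b_j)^*a_j=x\sum_{j=2}^Jb_{j+1}^*\Theta_jb_{j+1}+O(1).
\]
The first sum differs from the left-hand side of \eqref{eq-hardy} by $O(1)$. Since $x<\mu$, both sums remain bounded as $J\to\infty$. Hence $\Phi_j^{-1}a_j\to0$ and $\Theta_j^{1/2}b_{j+1}\to0$.

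The matrices $\Phi_j\Theta_j^{-1}\Phi_j=(Y_{j+1}\Phi_j)^TA(Y_{j+1}\Phi_j)$ are bounded, because $\|Y_{j+1}\Phi_j\|\le1+\|N_j\|$. So $\Phi_jb_{j+1}\to0$, and therefore $v_j\to0$. By \eqref{eq-sys}, $(A-xI)f_j\to0$. This is impossible, since $x<\lambda_1$ and $\|f_j\|=\|f_0\|$.
\end{proof}

\smallskip

The failure can come early. In the example of Theorem~\ref{t-worst}, with iterations counted from the removal, $\lambda_1=1$ and $\Err_k>\Sigma_k/2$. Up to the first failure, \eqref{eq-gr} gives
\[
\Theta_k^{(\mu)}\le\frac{\Sigma_k}{\mu\,(1+\rho^2+\dots+\rho^{2k})}.
\]
Since $1-\rho^2<8/\kappa$, the estimate eventually falls below the error for every $\mu\ge16/\kappa$. If $\mu$ is close to $\lambda_1$ and $\kappa$ is large, this happens within two iterations.

\section{Conclusion}

We have determined the asymptotic rates of convergence of BCG after columns have been removed and discarded, in exact arithmetic. They are values of a Green function of a curve that is known at the time of the last removal. For one removed column, the eigenvalues of $A$ open into explicit intervals, and the algorithm converges at the rate that polynomial approximation on these intervals predicts.

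The worst convergence factor is $1-4/\kappa+O(\kappa^{-2})$, whereas restarting with $P=R$ after each removal keeps the classical factor $1-2/\sqrt\kappa+O(\kappa^{-1})$. A restart also makes the Gauss-Radau bound valid again for every $0<\mu<\lambda_1$. These facts are arguments for restarting, or for keeping the block size as in \cite{dub}.

Our constants are explicit only when one column remains. In general they depend on the data, and Theorem~\ref{t-main} does not say how soon the asymptotic rates are reached. We have not analyzed the interaction of removals with rounding errors.

\begin{thebibliography}{99}

\bibitem{abfh} {\sc J.I.~Aliaga, D.L.~Boley, R.W.~Freund, and V.~Hern\'andez}, {\em A Lanczos-type method for multiple starting vectors}, Math. Comp., 69 (2000), pp.~1577--1601.

\bibitem{boo} {\sc G.~Boole}, {\em On the comparison of transcendents, with certain applications to the theory of definite integrals}, Philos. Trans. Roy. Soc. London, 147 (1857), pp.~745--803.

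\bibitem{chen} {\sc T.~Chen}, {\em A simple stability analysis of the Lanczos algorithm in finite precision arithmetic}, arXiv:2608.21268, 2026.

\bibitem{cw} {\sc H.~Crowder and P.~Wolfe}, {\em Linear convergence of the conjugate gradient method}, IBM J. Res. Develop., 16 (1972), pp.~431--433.

\bibitem{dub} {\sc A.A.~Dubrulle}, {\em Retooling the method of block conjugate gradients}, Electron. Trans. Numer. Anal., 12 (2001), pp.~216--233.

\bibitem{fop} {\sc Y.T.~Feng, D.R.J.~Owen, and D.~Peri\'c}, {\em A block conjugate gradient method applied to linear systems with multiple right-hand sides}, Comput. Methods Appl. Mech. Engrg., 127 (1995), pp.~203--215.

\bibitem{gre} {\sc A.~Greenbaum}, {\em Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences}, Linear Algebra Appl., 113 (1989), pp.~7--63.

\bibitem{jl} {\sc H.~Ji and Y.~Li}, {\em A breakdown-free block conjugate gradient method}, BIT, 57 (2017), pp.~379--403.

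\bibitem{mo} {\sc A.W.~Marshall and I.~Olkin}, {\em Matrix versions of the Cauchy and Kantorovich inequalities}, Aequationes Math., 40 (1990), pp.~89--93.

\bibitem{mt} {\sc G.~Meurant and P.~Tich\'y}, {\em Error norm estimates for the block conjugate gradient algorithm}, arXiv:2502.14979, 2025.

\bibitem{vmm} {\sc P.~van Moerbeke and D.~Mumford}, {\em The spectrum of difference operators and algebraic curves}, Acta Math., 143 (1979), pp.~93--154.

\bibitem{mv} {\sc J.~Moser and A.P.~Veselov}, {\em Discrete versions of some classical integrable systems and factorization of matrix polynomials}, Comm. Math. Phys., 139 (1991), pp.~217--243.

\bibitem{ol} {\sc D.P.~O'Leary}, {\em The block conjugate gradient algorithm and related methods}, Linear Algebra Appl., 29 (1980), pp.~293--322.

\bibitem{pow} {\sc M.J.D.~Powell}, {\em Some convergence properties of the conjugate gradient method}, Math. Programming, 11 (1976), pp.~42--49.

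\bibitem{rag} {\sc O.~Ragnisco}, {\em A discrete Neumann system}, Phys. Lett. A, 167 (1992), pp.~165--171.

\bibitem{ran} {\sc T.~Ransford}, {\em Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{st} {\sc D.~\v{S}imonov\'a and P.~Tich\'y}, {\em On finite precision block Lanczos computations}, arXiv:2507.16484, 2025.

\bibitem{sin} {\sc M.~Sinha}, {\em Finite-precision symmetric Krylov methods: Exact rounding examples, block Paige identities, and a variable-block Lanczos model}, arXiv:2609.08066, 2026.

\bibitem{tms} {\sc P.~Tich\'y, G.~Meurant, and D.~\v{S}imonov\'a}, {\em Block CG algorithms revisited}, arXiv:2502.16998, 2025.

\bibitem{wid} {\sc H.~Widom}, {\em Extremal polynomials associated with a system of curves in the complex plane}, Adv. Math., 3 (1969), pp.~127--232.

\end{thebibliography}

\end{document}
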